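\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Neural networks with general activations and integer weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among locally absolutely continuous activations, those for which networks with integer weights and biases are dense in $C([0,1]^d)$ are characterized. A non-affine activation fails exactly when it preserves a lattice $\frac1q\Z$ or defines a map of a circle of length at most $1$. In all other cases the weights $0,\pm1$ suffice. If the activation is moreover locally Lipschitz and has a non-integer derivative somewhere, then the number of integer weights from $[-Q,Q]$ required for $\eps$-approximation of a H\"older ball with $\eps$-entropy $H$ is $(1+o(1))H/\log_2(QH)$, uniformly for $1\le Q\le2^{\eps^{-c}}$. For all these activations and all $\beta>0$, least squares over networks with weights $0,\pm1$ attains the minimax regression rate $n^{\frac{-2\beta}{2\beta+d}}$.
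\end{abstract}

\noindent\textbf{Introduction.}
Call an activation $\sigma$ \emph{universal over $\Z$} if the $\sigma$-networks whose weights and biases are all integers, including those of the output, are dense in $C([0,1]^d)$. For real weights the universal activations are well known: a continuous $\sigma$ has to be non-polynomial for shallow networks and non-affine for deep ones (\cite{LLPS}, \cite{KL}). For integer weights only particular examples seem to be known. In \cite{B1}, Theorem 2, a superexpressive construction from \cite{Y} is carried out with integer weights, using the floor function and an activation designed to satisfy the conditions of an effective Kronecker's theorem. For $\beta$-H\"older functions, $\beta\le1$, this gives the minimax regression rate up to a logarithm. Bounds on the parameters for other specially chosen activations are derived in \cite{FLWW}, \cite{CWW} and \cite{LSYZ}. The last paper finds, for $\beta\le1$ and in $L^p$, the optimal order of the tradeoff between width and precision, down to the parameters $\{0,\pm1\}$, for an activation containing a periodic wave and for variants of it. The constructions with standard activations in \cite{B2} and \cite{GL} keep a factor $\frac12$, either among the weights of a ReLU network or in the activation $t^2/2$, while \cite{K} keeps real biases. The conditions in \cite{PPH} concern a different problem, namely representation on a finite grid in rounded arithmetic.

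We will show that the activation does not have to be designed. Under a mild regularity assumption there are only two arithmetic obstructions to universality over $\Z$ (Theorem \ref{univ}). We then determine the cost of approximation, including its leading constant (Theorem \ref{main}). If $H$ is the $\eps$-entropy of a H\"older ball of any smoothness, then the required number of nonzero integer weights from $[-Q,Q]$ is
$$(1+o(1))\frac{H}{\log_2(QH)}.$$
This holds for tanh, the sigmoid, softplus, GELU, leaky ReLU, the sine, and every other locally Lipschitz activation which is universal over $\Z$ and whose derivative is not integer-valued. ReLU itself is obstructed, but it attains the same size outside a very small set of inputs (Theorem \ref{relu}).

The main difficulty is that integer weights cannot scale a signal down, so we cannot zoom in on a point of the graph of $\sigma$ in the usual way. In the qualitative result we overcome this by summing many short increments of $\sigma$. In the quantitative result we build from $\sigma$ a feedback loop that divides by $2$. The loop follows the principle of successive approximation with imperfect comparators (cf.\ \cite{DDGV}). The encoding of the target function combines the method of \cite{KT} with Lupanov's rectifier circuits and local coding (\cite{L1}, \cite{L2}). Bounds of the form $H/\log H$ for circuits over particular continuous bases go back to Gashkov (see \cite{G}).

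Note that our lower bound holds for every finite family of activations. Hence, as long as the weights have at most $\eps^{-c}$ binary digits, no superexpressive family saves more than a factor $1+o(1)$ over tanh. Some restriction on $Q$ is necessary here, since tanh is not superexpressive (\cite{Y}, Theorem 5).

\bigskip
\noindent\textbf{A nonlinear Kronecker's Theorem.}
As in \cite{Y}, the architecture of a network is a directed acyclic graph, so connections may skip layers. Biases are treated as weights of constant units.

\begin{definition}
A $\sigma$-network with inputs $x_1,\dots,x_d$ consists of units $z_1,\dots,z_s$ and an output $\ell_{s+1}$. Each unit is either the constant $1$ or a neuron $z_j=\sigma(\ell_j)$, where $\ell_j$ is a linear form in $x_1,\dots,x_d,z_1,\dots,z_{j-1}$. The coefficients of the forms are the weights, and the number of nonzero weights is the size. By $\mathcal Z^d_\sigma(W,Q)$ we denote the set of functions on $[0,1]^d$ computed by networks of size at most $W$ with weights in $\Z\cap[-Q,Q]$.
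\end{definition}

\begin{definition}
A block is a $\sigma$-network with weights in $\{0,\pm1\}$, whose inputs do not occur in the output form, and in which an arbitrary real number, called a shift, may be added to each form.
\end{definition}

Sums, differences and compositions of blocks are blocks. Indeed, when a neuron is needed twice in one form, we use a copy of it with the same incoming weights.

Throughout this part $\sigma:\R\to\R$ is continuous, and there is an interval on which it is absolutely continuous and not affine. Every non-affine locally Lipschitz function is of this kind. The numbers $p$ for which $\sigma(\cdot+p)-\sigma$ is constant form a closed subgroup $\mathcal P'\ne\R$. Thus $\mathcal P'=p_0\Z$ with $p_0\ge0$, and there is $\mu\in\R$ such that $\sigma(t+p)=\sigma(t)+\mu p$ for $p\in\mathcal P'$. Put $\mathcal P=\mathcal P'$ if $\mu\in\Z$, and $\mathcal P=\{0\}$ otherwise. A function on $\R^d$ will be called \emph{admissible} if it is continuous and invariant under translations from $\mathcal P^d$.

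\begin{lemma}\label{dense}
On every compact set $X\subset\R^d$, every admissible function is a uniform limit of blocks.
\end{lemma}

\begin{proof}
Let $\sigma$ be absolutely continuous on a compact interval $J$ and not affine on a compact interval $J'$ in the interior of $J$. The closure $A$ of the blocks in $C(X)$ is a group containing the constants, and $\sigma(w+b)\in A$ whenever $b\in\R$ and $w$ is a coordinate or belongs to $A$. The set $V=\{v:\R v\subset A\}$ is a closed linear space containing the constants.

Let $w\in A$ and $v\in V$ be such that $w$ and $w+v$ take values in $J$. For $0\le\tau\le1$ we have, uniformly on $X$,
\begin{equation}\label{sum}
\lim_{N\to\infty}\sum_{j=0}^{N-1}\Big[\sigma\Big(w+\frac{j+\tau}Nv\Big)-\sigma\Big(w+\frac jNv\Big)\Big]=\tau\,[\sigma(w+v)-\sigma(w)].
\end{equation}
If $\sigma'$ is continuous, this is the convergence of Riemann sums. In general, approximate $\sigma'$ in $L^1(J)$ by a continuous function. As the increments are taken over non-overlapping intervals, this changes each sum, and the right side, by at most the $L^1$ error. The sums belong to $A$, and therefore
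\begin{equation}\label{ideal}
\sigma(w+v)-\sigma(w)\in V.
\end{equation}

Choose a mollifier $\varphi$ with small support such that $\psi=\sigma*\varphi$ has $\psi''(b)\neq0$ at some $b\in J'$. For $v\in V$ and small $t$, averaging \eqref{ideal} over constant $w$ gives $\psi(b+tv)\in V$. Hence
$$\psi''(b)v^2=\lim_{t\to0}t^{-2}\big(\psi(b+tv)-2\psi(b)+\psi(b-tv)\big)\in V,$$
and $V$ is an algebra. By the Stone--Weierstrass theorem it remains to show that $\x-\y\in\mathcal P^d$ whenever $V$ does not separate $\x$ and $\y$.

Let $w$ be a coordinate or an element of $A$, and let $b\in\R$. The functions $u_h=\sigma(w+b+h)-\sigma(w+b)\in A$ tend to $0$ as $h\to0$. For small $h$ and $c,c'\in J'$, we have $\sigma(c+u_h)-\sigma(c'+u_h)\in V$ by \eqref{ideal}. So
$$\sigma(c+u_h(\x))-\sigma(c+u_h(\y))$$
does not depend on $c\in J'$. If $u_h(\x)\neq u_h(\y)$ along a sequence $h\to0$, then dividing by $u_h(\x)-u_h(\y)$ and passing to the limit in $L^1(J')$ shows that $\sigma$ is affine on $J'$, a contradiction. Thus $b\mapsto\sigma(w(\x)+b)-\sigma(w(\y)+b)$ is locally constant, which means that $w(\x)-w(\y)\in\mathcal P'$. Taking for $w$ the $i$-th coordinate and its images under the iterates of $\sigma$, we get
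$$\mu^j(x_i-y_i)\in p_0\Z,\qquad j=0,1,2,\dots.$$
If $x_i\neq y_i$, this forces $\mu\in\Z$. In either case $x_i-y_i\in\mathcal P$.
\end{proof}

\begin{theorem}\label{univ}
Let $\sigma$ be continuous on $\R$, and absolutely continuous and not affine on some interval. Then $\sigma$ is universal over $\Z$ if and only if neither of the following holds:

\smallskip
{\rm(L)} $\sigma(\frac1q\Z)\subset\frac1q\Z$ for some $q\in\mathbb N$;

{\rm(P)} there are $0<p\le1$ and $k\in\Z$ such that $\sigma(t+p)=\sigma(t)+kp$ for all $t\in\R$.

\smallskip\noindent
In that case the networks with weights in $\{0,\pm1\}$ are already dense in $C([0,1]^d)$.
\end{theorem}

\begin{proof}
By induction over the units, every network $Z$ with integer weights satisfies $Z(\mathbf 0)\in\frac1q\Z$ under (L), and $Z(p,0,\dots,0)-Z(\mathbf 0)\in p\Z$ under (P). So these networks are not dense.

If (P) fails, then $\mathcal P=\{0\}$ or $p_0>1$. Every $f\in C([0,1]^d)$ then has an admissible extension and is a limit of blocks. The outputs of networks with no inputs and with weights in $\{0,\pm1\}$ form a group $\Gamma\ni1$ with $\sigma(\Gamma)\subset\Gamma$. If (L) fails, then $\Gamma$ is not discrete, so it is dense in $\R$. As a block depends continuously on its shifts, we may take all of them from $\Gamma$.
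\end{proof}

For example, $\sin6t$ and leaky ReLU with slope in $(0,1)$ are universal over $\Z$, while $\sin7t$, $t^2$ and ReLU are not. We do not know whether the theorem holds for all continuous non-affine activations.

Suppose that $\sigma$ is locally absolutely continuous, and is bounded and strictly monotone on some half-line. This covers tanh, the sigmoid, softplus, ELU, GELU and SiLU. Then \emph{three hidden layers without skip connections suffice}. Indeed, $\mathcal P'=\{0\}$ and $\sigma(\Z)$ generates a dense group, so every layer can supply shifts to the next one. The first layer computes $w_i=\sigma(x_i+k)$, with an integer $k$ making this injective on $[0,1]$. By \eqref{sum}, the second layer approximates every $v$ in the real span of the constants and the functions $\sigma(w_i+b)-\sigma(w_i)$, and this span separates points. By \eqref{sum} with $w=0$, the third layer approximates all real combinations of the functions $\sigma(v)$. As $\sigma$ is not a polynomial, these approximate all combinations of the functions $e^v$ (\cite{LLPS}, Theorem 1), which are dense.

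\bigskip
\noindent\textbf{An effective version.}
In this part $\sigma$ is locally Lipschitz, is not affine and does not satisfy (P). Fix $0<\rho\le1/12$ with $\mathcal P\cap(0,1+2\rho]=\emptyset$. Any continuous function on a product of intervals of length $1+2\rho$ has an admissible extension with the same bounds. Put
$$I=[-\rho,1+\rho],\qquad I'=[-\tfrac12-\rho,\tfrac12+\rho],\qquad t_+=\max(t,0).$$

Note that for $d=1$ the block in Lemma \ref{dense} can be made equal to the target $f$ at two given points $s,t\in X$ with $0<|s-t|\le1$. To see this, take an admissible $\chi$ with $\chi(s)=0$ and $\chi(t)=1$. For small $\theta$, take a block $G(x,y)$ within $\theta/4$ of $f(x)+y\chi(x)$ on $X\times[-\theta,\theta]$. By the intermediate value theorem, $G(t,y)-G(s,y)=f(t)-f(s)$ for some $y$. Fix this $y$ and adjust the output shift.

\begin{lemma}\label{half}
For every $n\in\mathbb N$ there is a block $R_n$ of size $O(n^2)$ such that
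$$|R_n(t)-t_+/2|\le2^{-n},\qquad|t|\le\tfrac12.$$
For these $t$, the arguments of all its neurons are bounded independently of $n$.
\end{lemma}

\begin{proof}
\emph{Two attracting points.} Choose $c$ such that $\sigma'(c)$ exists and is nonzero. The function $g(t)=\sigma(c+2t)-2\sigma(c+t)+\sigma(c)$ is $o(t)$ at $0$. It does not vanish identically, since otherwise
$$\sigma(c+t)-\sigma(c)=2^j\big(\sigma(c+2^{-j}t)-\sigma(c)\big)\to\sigma'(c)t$$
for all $t$. Take $t_1$ with $0<|g(t_1)|\le1$, and blocks $h_1,h_2$ vanishing at $0$ with $h_1(1)=t_1$ and $h_2(g(t_1))=1$. Blocks are locally Lipschitz, so $G_0=h_2\circ g\circ h_1$ is a block with $G_0(t)=o(t)$ and $G_0(1)=1$. Then $G(t)=G_0(1-G_0(1-t))$ fixes $0$ and $1$ and has zero derivative at both points.

Approximating on $G(I)$ an admissible function with values in $[0,1]$, we find a block $C$ that fixes $0$ and $1$ and maps $G(I)$ into $I$. For $S=C\circ G$ and some $0<\theta\le\rho$ we thus have
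$$S(I)\subset I,\qquad|S(z)-i|\le\tfrac12|z-i|\quad\text{if }|z-i|\le\theta,\ i\in\{0,1\}.$$
Given a continuous $\chi:I'\to[0,1]$, let $\chi_0$ be a block within $\theta$ of $\chi$ with $\chi_0(0)=\chi(0)$, and put $\chi_j=S^{\circ j}\circ\chi_0$. This block has size $O(j)$, maps $I'$ into $I$ and satisfies
\begin{equation}\label{bit}
|\chi_j(t)-\chi(t)|\le2^{-j}|\chi_0(t)-\chi(t)|\quad\text{whenever }\chi(t)\in\{0,1\}.
\end{equation}

\emph{A comparator.} Let $D(t)$ be an integer multiple of $\sigma(c+t)-\sigma(c)$ with $D'(0)>3$. Choose $0<r\le\rho$ such that $D(t)/t\ge3$ and $|D(t)|\le\frac13$ for $0<|t|\le2r$. Extend $D|_{[-2r,2r]}$ to a continuous $\tilde E:I'\to[-\frac13,\frac13]$ with $\tilde E(t)\operatorname{sgn}t\ge\min(3|t|,\frac13)$. Let $\Phi(t,z)$ be a block within $r/3$ of $z(\tilde E(t)-D(t))$ on $I'\times I$. Take $\chi$ equal to $0$ on $[-r,r]$ and to $1$ outside $(-2r,2r)$, and put
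$$E(t)=D(t)+\Phi(t,\chi_j(t))-\Phi(t,0).$$
Fix $j$ sufficiently large. Then \eqref{bit} gives $|E-\tilde E|\le r$ on $I'$. Since $\Phi$ and $\chi_0$ are Lipschitz and $\chi_0(0)=0$, it also gives $|E(t)-D(t)|\le|t|$ on $[-r,r]$. Hence
$$E(I')\subset I',\qquad E(t)\operatorname{sgn}t\ge\min(2|t|,\tfrac14).$$
Now take a new $\chi$, equal to $0$ for $t\le-\frac14$ and to $1$ for $t\ge\frac14$. For every $j$, the block $B_j=\chi_j\circ E^{\circ j}$ has size $O(j)$ and maps $I'$ into $I$. It is within $2^{-j}$ of $1$ for $t\ge2^{-j}$, and within $2^{-j}$ of $0$ for $t\le-2^{-j}$.

\emph{Small steps.} As $\sigma$ is locally Lipschitz and not affine, it has a point of differentiability $c'$ with $\sigma'(c')\ne\sigma'(c)$. Put $a=2/(\sigma'(c')-\sigma'(c))$, take a block $h$ with $h(0)=c$ and $h(1)=c'$, and define
$$T_\eta(z)=\sigma(h(z)+a\eta)-\sigma(h(z))-\sigma(c+a\eta)+\sigma(c).$$
There are $L\in\mathbb N$ and $0<\eta_0\le\rho/(6L)$ such that for $0<\eta\le\eta_0$ the block $T_\eta$ is $L$-Lipschitz on $I$ and
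$$T_\eta(0)=0,\qquad T_\eta(1)\ge\eta,\qquad|T_\eta|\le L\eta\ \text{ on }I.$$

\emph{Feedback.} Start with $y=0$, write $e=t-2y$, and repeat the step
$$y\leftarrow y+T_\eta\big(B_j(e-3L\eta)\big).$$
Make $\lceil1/\eta_0\rceil$ steps with $\eta=\eta_0$, and then $6L$ steps with each $\eta=\eta_k=2^{-k}\eta_0$, $k=1,\dots,n$. Let $N=O(n)$ be the number of steps, and choose $j=O(n)$ with $2LN2^{-j}\le\eta_n$. In each step there are three cases:

1. if $e\le2L\eta$, then $e$ changes by at most $\eta_n/N$;

2. if $2L\eta<e<4L\eta$, then the new $e$ lies in $[0,6L\eta]$;

3. if $e\ge4L\eta$, then $e$ decreases by at least $\eta$ and stays positive.

\noindent By induction, $\min(t,0)-\eta_n\le e\le\frac12$, so the argument of $B_j$ stays in $I'$. Also, $e\le6L\eta_k$ after the steps with $\eta_k$. If $t\le0$, only the first case occurs, and $|2y|\le\eta_n$. If $t>0$, we end with $|t-2y|\le6L\eta_n\le2^{-n}$.

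Let $R_n$ be the final $y$. Since $2y$ is always a shifted signed sum of $O(n)$ neurons, each step takes $O(n)$ weights. The blocks $E,\chi_0,S,T_\eta$ are evaluated only on $I$ or $I'$, so the arguments of their neurons are bounded.
\end{proof}

By a \emph{program} we mean a computation without branching that starts from its inputs and the constant $1$ and uses the operations $u+v$, $u-v$, $u/2$ and $u_+$. Its length is the total number of inputs, operations and outputs. Its depth is the length of the longest chain of operations. A program of depth $D$ is $2^D$-Lipschitz in the maximum norm.

\begin{lemma}\label{prog}
Let a program have length $\Lambda$ and depth at most $n$, and let its outputs be bounded by a fixed constant for inputs in $[-\frac12,\frac12]$. On these inputs it is approximated within $2^{-n}$ by a block with several outputs and $\Lambda n^{O(1)}$ neurons. The depth of the block, its shifts and the number of terms in each form are at most $n^{O(1)}$, and the arguments of its neurons are bounded.
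\end{lemma}

\begin{proof}
Halve every input $n+2$ times and replace the constant $1$ by $2^{-n-2}$. By homogeneity, all values of the program are multiplied by $2^{-n-2}$, so they lie in $[-\frac14,\frac14]$. Then rescale the outputs by doublings or halvings to $2^{-k}$ times their true values, with a fixed $k$ that keeps them in $[-\frac14,\frac14]$.

Every operation now applies one of the maps $t$, $t/2$, $t_+$ to a number $t=u$ or $t=u\pm v$, which is either an input or lies in $[-\frac14,\frac14]$. These maps are integer combinations of $t_+/2$ and $(-t)_+/2$, which we replace by $R_{n'}(t)$ and $R_{n'}(-t)$. An operation at most doubles the previous error and adds $4\cdot2^{-n'}$, so some $n'=O(n)$ suffices. Finally, add up $2^k$ copies of each output. The bound on the shifts holds because the values of all forms and neurons are bounded and each form has $n^{O(1)}$ terms.
\end{proof}

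The next lemma produces the shifts.

\begin{lemma}\label{const}
Let $n\in\mathbb N$ and $b\in[0,1]$.

{\rm(i)} Suppose that {\rm(L)} fails and that $\sigma$ has a non-integer derivative at some point. Then $b$ is within $2^{-n}$ of the output of a network of size $O(n^2)$ with no inputs and with weights in $\{0,\pm1\}$.

{\rm(ii)} Let $\sigma(t)=t_+$. There are a set $\mathcal E_n\subset[0,1]$ of measure at most $2^{-n}$, independent of $b$, and a network $Z$ of size $n^{O(1)}$ with weights in $\{0,\pm1\}$, such that $|Z(x)-b|\le2^{-n}$ for $x\in[0,1]\setminus\mathcal E_n$.
\end{lemma}

\begin{proof}
(i) Let $\lambda=\sigma'(c)\notin\Z$. The ring $\Z[\lambda]$ contains the powers of the fractional part of $\lambda$, so both it and $\lambda\Z[\lambda]$ are dense. Fix integers $p_1,\dots,p_l$ with $\frac13<\sum_{i=1}^lp_i\lambda^i<\frac12$. Take a small positive $\eta_0$ from the group $\Gamma$ in the proof of Theorem \ref{univ}.

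Suppose that $\eta_0,\dots,\eta_k$ have been computed, with consecutive ratios in $[\frac13,\frac12]$. The greedy algorithm gives $c_k=\sum_{j\le k}n_j\eta_j$ with $|c_k-c|\le\eta_k$, where the integers $n_j$ are bounded independently of $k$. For $u=O(\eta_k)$ we have
$$\Delta(u):=\sigma(c_k+u)-\sigma(c_k)=\lambda u+o(\eta_k).$$
So, if $\eta_0$ is small enough, $\eta_{k+1}:=\sum_{i=1}^lp_i\Delta^{\circ i}(\eta_k)$ lies in $[\eta_k/3,\eta_k/2]$. It is a combination, with bounded integer coefficients, of $O(1)$ new neurons, each having $O(k+1)$ bounded integer weights. After $n$ stages, expand $b$ greedily. Taking a bounded number of copies of each unit reduces all weights to $0,\pm1$.

(ii) ReLU networks with weights $0,\pm1$ compute $u\pm v$, $|u|$ and $\min(u,v)$ exactly, at a bounded cost per operation. Put $l=n+2$ and $u=x\in[0,1)$, and repeat the following round $l$ times:
$$r\leftarrow1;\qquad r\leftarrow|r-2^ju|\ \text{ for }j=l,\dots,0;\qquad u\leftarrow\min(u,r,|u-r|).$$
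The value $u$ never increases. If $u\ge2^{-l}$, the reflections bring $r$ into $[0,u]$, so $u$ is at least halved. Thus in the end $u\le2^{-l}$.

Each round keeps $u$ or replaces it by $|1-iu|$, where $i\in\Z$, $|i|\le2^{l+1}$, and $i\ne0$ because $u<1$. Hence the final value is $|px+q|$ with integers $p,q$ and $1\le|p|\le2^{l(l+1)}$. For each such $p$, the points with $\operatorname{dist}(px,\Z)<2^{-j_0}$ have measure $2^{1-j_0}$. Therefore, for $j_0=l(l+1)+n+1$, we have $u\ge2^{-j_0}$ outside a set $\mathcal E_n$ of measure at most $2^{-n}$.

Round $b$ to $k/N\in[0,1]$, where $N=2^{n+1}$. Starting with $y=0$, perform the step
$$y\leftarrow y+\min\big(v,(k-N(y+v))_+\big)$$
twice for each $v=2^ju$, $j=j_0,\dots,0$. With $e=k/N-y$, the increment lies in $[0,v]$, vanishes if $e\le v$, and equals $v$ if $e\ge2v$. By induction, $0\le e\le2v$ after each pair of steps. In the end $e\le2u\le2^{-n-1}$.
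\end{proof}

\bigskip
\noindent\textbf{Network size and approximation.}
Write $\beta=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. For $F>0$ and $K\ge Fd^r/r!$ define
$$\mathcal H=\mathcal H^\beta_d(F,K)=\big\{f\in C^r([0,1]^d):\|f\|_\infty\le K,\ |\partial^{\boldsymbol\nu}f(\x)-\partial^{\boldsymbol\nu}f(\y)|\le F|\x-\y|_\infty^\alpha\text{ for }|\boldsymbol\nu|=r\big\}.$$
The condition on $K$ is used only to get the exact constant below. Let $H(\eps)$ be the binary logarithm of the least number of closed balls of radius $\eps$ in the uniform norm, with arbitrary centers, that cover $\mathcal H$. By \cite{KT}, $H(\eps)\asymp\eps^{-d/\beta}$. Let $W_\sigma(\eps,Q)$ be the least $W$ such that every $f\in\mathcal H$ is within $\eps$ of some element of $\mathcal Z_\sigma^d(W,Q)$.

\begin{theorem}\label{main}
Let $\sigma$ be locally Lipschitz and not affine, let it satisfy neither {\rm(L)} nor {\rm(P)}, and let it have a non-integer derivative at some point. There is $c_0=c_0(\beta,d)>0$ such that, as $\eps\to0$,
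$$W_\sigma(\eps,Q)=(1+o(1))\frac{H(\eps)}{\log_2(QH(\eps))}\qquad\text{uniformly in }1\le Q\le2^{\eps^{-c_0}}.$$
\end{theorem}

\begin{proof}
\emph{Lower bound.} After discarding unused units, a network of size at most $W$ has at most $W$ units. With $v=W+d+1$ we therefore have
\begin{equation}\label{count}
|\mathcal Z_\sigma^d(W,Q)|\le2^W\sum_{j\le W}\binom{v^2}{j}(2Q)^j\le(4Qv)^We^v\le(C_dQW)^W.
\end{equation}
So $W=W_\sigma(\eps,Q)$ satisfies $H(\eps)\le W\log_2(C_dQW)$, whence $W\ge H(\eps)/\log_2(C_dQH(\eps))$. For a finite family of arbitrary activations only the constant $C_d$ changes.

\emph{Parameters for the upper bound.} We may assume that $Q$ is a power of $2$. Let $\kappa=\liminf_{\eps\to0}\eps^{d/\beta}H(\eps)$ and fix $\theta\in(0,\frac12)$. For a sufficiently large $C_1=C_1(\beta,d,F)$, fix $\delta\in(0,1)$ such that
\begin{equation}\label{delta}
b:=\big\lceil H(\delta)+C_1\log_2(1/(\theta\delta))\big\rceil\le(\kappa+\theta)\delta^{-d/\beta}.
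\end{equation}
Put $m=\lceil\log_2(Q/\eps)\rceil\asymp\log_2(QH(\eps))$ and $k=m^a$, where the integer $a\ge2$ will be chosen at the end, and let $c_0=1/(4a\beta)$. Let $M$ be the least multiple of $k$ with $(1+4\theta)\delta M^{-\beta}\le\eps$. Denote
$$h=1/M,\qquad\eta=\delta h^\beta,\qquad N=(M/k)^d.$$
Then $k^2=o(M)$ and $M=2^{O(m)}$. In the bounds $m^{O(1)}$ below, the exponents depend at most on $\beta$ and $d$. In particular, they do not depend on $a$ or $\theta$.

\emph{Encoding of $f\in\mathcal H$.} Partition $[0,1]^d$ into $M^d$ cubic cells of side $h$, and group them into $N$ cubic boxes of $k^d$ cells. Enumerate the cells of each box in the same way, so that consecutive cells are adjacent. Let $\y_j$ be the lower corner of the $j$-th cell of a given box, and let $P_j$ be the Taylor polynomial of $f$ of degree $r$ at $\y_j$. Since $|f(\x)-P_j(\x)|\le(Fd^r/r!)|\x-\y_j|_\infty^\beta$, we have
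$$f_j:=h^{-\beta}(f-P_j)(\y_j+h\,\cdot)\in\mathcal H.$$
Choose a center $g_j$ within $\delta$ of $f_j$ from a fixed minimal $\delta$-cover of $\mathcal H$. Starting with $\tilde P_0=0$, obtain $U_j$ by rounding the coefficients of $h^{-\beta}(P_j-\tilde P_{j-1})(\y_j+h\,\cdot)$ to multiples of $\theta\delta/\binom{r+d}{d}$, and put
$$\tilde P_j=\tilde P_{j-1}+h^\beta U_j\big((\cdot-\y_j)/h\big).$$
Then $|P_j-\tilde P_j|\le\theta\eta$ on the $j$-th cell. For $j\ge2$, both $P_j$ and $P_{j-1}$ are within $O(h^\beta)$ of $f$ on that cell. By the equivalence of norms on polynomials of degree at most $r$, the coefficients of $U_j$ are then bounded by a constant depending only on $\beta,d,F$. Those of $U_1$ are $O(h^{-\beta})$. Hence the list of pairs $(U_j,g_j)$, which we call the \emph{record} of the box, takes $k^db+O(m)$ bits.

Choose $n_0=O(m)$ such that $2^{-n_0}\le h/8$ and every $f\in\mathcal H$ varies by at most $\theta\eta$ over distances at most $2^{-n_0}$. Points of $2^{-n_0}\Z^d\cap[0,1]^d$ will be called grid points. Given the digits of a grid point $\y$ and the record of its box, a Boolean circuit of size $k^dm^{O(1)}$ and depth $m^{O(1)}$ computes $f(\y)$ within $(1+2\theta)\eta$. It finds the number $j$ of the cell of $\y$, evaluates the terms of $\tilde P_j(\y)$ in parallel with $O(m)$ digits, and adds them along a balanced tree. It then adds $h^\beta g_j(\mathbf u)$, where $\mathbf u$ is $(\y-\y_j)/h$ rounded to a fixed number of digits. A fixed number suffices because $\mathcal H$ is equicontinuous, so $g_j(\mathbf u)$ is read from a table of constant size.

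\emph{Storing the records in the weights.} Color each box by its position vector modulo $2$. For a box $B$, let $B^*$ be the convex hull of its grid points, and put
$$a_B(\x)=\min\big(1,(2-2^{n_0}\operatorname{dist}_\infty(\x,B^*))_+\big).$$
For each $\x$ and each of the $2^d$ colors, at most one $a_B(\x)$ is nonzero.

Take $c$ with $\lambda=\sigma'(c)\ne0$ and put $\psi(t)=\sigma(c+t)-\sigma(c)$. Let $L$ be a Lipschitz constant of $\psi$ on $[-1,1]$, and let $\tau>0$ be small and fixed, both being powers of $2$. We may assume that $L\tau\le\frac14$, that $|\psi(t)|\ge|\lambda t|/2$ on $[-\tau,\tau]$, and that there is $\xi\in[-1,1]$ with
$$\psi(\xi)=\tau/Q,\qquad0\le\psi(\xi t)\le\tau/Q\ \text{ for }0\le t\le1.$$
Put $\Delta=L\tau/Q$. As an integer $w$ runs from $0$ to $Q$, or from $0$ to $-Q$, the number $|\psi(w\tau/Q)|$ moves from $0$ to at least $|\lambda|\tau/2$ in steps of at most $\Delta$. So for each integer $1\le i\le|\lambda|Q/(4L)$ there are weights $w$ of both signs with
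$$|\psi(w\tau/Q)|\in[(2i-1)\Delta,2i\Delta].$$
We say that they \emph{encode} $i$. Let $2^{s'}$ be the largest power of $2$ in this range of $i$. If the range is empty, put $s'=0$ and let $w=\pm1$ encode $i=1$. With $s=\lfloor\log_2(N/k^d)\rfloor$ we have
\begin{equation}\label{word}
s+s'=\log_2(QH(\eps))-O(\log m)=(1+o(1))\log_2(QH(\eps)).
\end{equation}
Cut each record into $\nu=(1+o(1))k^db/(s+s')$ words of $s+s'$ bits. We view a word as a pair $(j,i)$ with $1\le j\le2^s$ and $1\le i\le2^{s'}$.

Introduce the neurons $z_0=\sigma(c)$ and $z_B=\sigma(c+\xi a_B(\x))$. For each color and each of the $\nu$ word positions, introduce $2^s$ neurons, called \emph{collectors}, of the form
$$\sigma\Big(c+\sum_Bw_B(z_B-z_0)\Big).$$
For the $j$-th of them, the sum runs over the boxes of that color whose word in that position has the form $(j,i)$, and $w_B$ encodes the corresponding $i$. Choosing the signs one after another, we keep $|\sum_Bw_B|\le Q$, so the weight of $z_0$ also lies in $[-Q,Q]$. There are $2^d\nu2^s=O(N)$ collectors, with $N\nu+O(N)$ weights in total. Their values differ from $\sigma(c)$ by at most $\frac14$. If $a_B(\x)=1$, then in each position exactly one collector of the color of $B$ differs from $\sigma(c)$. The difference is $\psi(w_B\tau/Q)$, and its modulus is at least $|\lambda|\tau/(2Q)$.

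\emph{Decoding.} Programs compute $|u|$, $\min$, $\max$ and Boolean gates exactly at bounded cost. With length $m^{O(1)}$ they multiply by dyadic numbers with $O(m)$ digits, and they find $\operatorname{dist}(u,2\Z)$ for $|u|\le2^{O(m)}$ by reflections. They also find the digits of $\lfloor u\rfloor$ if $0\le u\le2^l$, $l=O(m)$ and $\operatorname{dist}(u,\Z)\ge\frac18$. Indeed, the leading digit is $\min(1,8(u-2^{l-1})_+)$, and we subtract its contribution and repeat.

Consider a program whose inputs are the numbers $x_i-\frac12$ and the collector values minus $\sigma(c)$. For each color and position it finds $j$ by thresholding the moduli of the corresponding inputs. If $s'>0$, it finds $i=\lfloor v/(2\Delta)+\frac34\rfloor$ from the sum $v$ of these moduli. It thus recovers the record of every box $B$ with $a_B(\x)=1$.

For $\pi\in\{0,1\}^d$ let $d_\pi=\operatorname{dist}_\infty(2^{n_0}\x,2\Z^d+\pi)$. If $d_\pi\le\frac34$, the program finds the digits of the corresponding nearest grid point $\y$, whose box $B$ has $a_B(\x)=1$. It selects the record of the color of $B$ by taking minima with the indicators of the colors, which discards the values computed for the other colors. It then runs the Boolean circuit and clips the result to $[-K',K']$, where $K'=\lceil K\rceil$. The resulting number $v_\pi$ satisfies $|v_\pi-f(\x)|\le(1+3\theta)\eta$. If $d_\pi>\frac34$, the same operations give some $v_\pi\in[-K',K']$. The output is
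$$\max_\pi\big(v_\pi-8K'(d_\pi-\tfrac12)_+\big).$$
Some $\pi$ has $d_\pi\le\frac12$, and the terms with $d_\pi>\frac34$ are at most $-K'$. So the output is within $(1+3\theta)\eta$ of $f(\x)$. It is also bounded for all inputs in $[-\frac12,\frac12]$. Since $k^d\le N$, this program has length $Nm^{O(1)}$ and depth $m^{O(1)}$.

\emph{Assembling the network.} The decoding program is $2^{m^{O(1)}}$-Lipschitz, and $NQ=2^{O(m)}$. It therefore suffices to know the numbers $\xi a_B(\x)$ to $m^{O(1)}$ digits. A second program, of length $Nm^{O(1)}$ and depth $m^{O(1)}$, computes them to this accuracy from the $x_i-\frac12$. Apply Lemma \ref{prog} to both programs with $n=m^{O(1)}$, so that the final output changes by at most $\theta\eta/2$.

The resulting network has $Nm^{O(1)}$ neurons and $N\nu+Nm^{O(1)}$ integer weights from $[-Q,Q]$. Its depth and its shifts are at most $m^{O(1)}$, the absolute weights in each form sum to $2^{O(m)}$, and the arguments of its neurons are bounded. As $\sigma$ is locally Lipschitz, there is $n_1=m^{O(1)}$, independent of $f$ and $\x$, such that changing each shift by at most $2^{-n_1}$ changes the output at $\x$ by at most $\theta\eta/2$. Realize the integer part of each shift by constant units, and its fractional part by Lemma \ref{const}(i) with $n=n_1$.

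We obtain a network with integer weights, with error at most $(1+4\theta)\eta\le\eps$ and size $N\nu+O(Nm^{C_2})$, where $C_2=C_2(\beta,d)$. Choose $a\ge C_2+2$. Then $Nm^{C_2}=O(H(\eps)/m^2)$ is negligible, while \eqref{delta} and \eqref{word} give
$$N\nu=(1+o(1))\frac{M^db}{s+s'}\le(1+o(1))(1+4\theta)^{d/\beta}\,\frac{(\kappa+\theta)\eps^{-d/\beta}}{\log_2(QH(\eps))}.$$
As $\kappa\eps^{-d/\beta}\le(1+o(1))H(\eps)$ and $\theta$ is arbitrary, the theorem follows.
\end{proof}

The assumption on the derivative cannot be omitted. For irrational $\vartheta$, the activation $t_++\vartheta$ is universal over $\Z$ by Theorem \ref{univ}. However, its networks satisfy $Z(\mathbf0)=i+j\vartheta$ with integers $i,j$, where $|j|$ is bounded in terms of $W$ and $Q$ only. If $\vartheta$ is close enough to a fraction with denominator $q$, all these values miss the constant $1/(2q)$ by more than $1/(4q)$. So, for a suitable Liouville number $\vartheta$, the size $W_\sigma(\eps,1)$ exceeds any prescribed function of $\eps$ along a sequence $\eps\to0$.

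For ReLU, which satisfies (L) with every $q$, we have the following

\begin{theorem}\label{relu}
Let $\sigma(t)=t_+$. For small $\eps$ and $1\le Q\le2^{\eps^{-c_0}}$ there are a set $\mathcal E\subset[0,1]$ of measure at most $\eps^{\log_2(1/\eps)}$ and a number $W=(1+o(1))H(\eps)/\log_2(QH(\eps))$ with the following property. For every $f\in\mathcal H$ there is $Z\in\mathcal Z^d_\sigma(W,Q)$ such that $|Z(\x)-f(\x)|\le\eps$ whenever $x_1\notin\mathcal E$.
\end{theorem}

\begin{proof}
Until the shifts were replaced, the preceding construction used only that $\sigma$ is locally Lipschitz, is not affine and does not satisfy (P). Take $n_1\ge m^2$, and replace the fractional parts of the shifts by the functions of $x_1$ from Lemma \ref{const}(ii). The perturbation bound holds at each $\x$ separately, so we may take $\mathcal E=\mathcal E_{n_1}$.
\end{proof}

\bigskip
\noindent\textbf{Application to nonparametric regression.}
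Suppose that we observe $n$ iid pairs $(\mathbf X_i,Y_i)$ with $Y_i=f_0(\mathbf X_i)+\epsilon_i$, where $f_0\in\mathcal H^\beta_d(F,K)$, $K\ge1$, and $\epsilon_i$ is standard normal and independent of $\mathbf X_i\in[0,1]^d$. For a sufficiently large constant $C_3$ put
$$W_n=\Big\lceil C_3\,n^{\frac d{2\beta+d}}/\log_2n\Big\rceil.$$
Let $\mathcal F_n$ consist of the functions from $\mathcal Z^d_\sigma(W_n,1)$ clipped to $[-K,K]$, and let $\hat Z_n$ minimize $\sum_{i=1}^n(Y_i-Z(\mathbf X_i))^2$ over $Z\in\mathcal F_n$. Write $R(\hat Z_n,f_0)=\mathbb E(\hat Z_n(\mathbf X)-f_0(\mathbf X))^2$, where $\mathbf X$ is a copy of $\mathbf X_1$ independent of the sample. As $\mathcal F_n$ is finite, the oracle inequality of \cite{SH}, Lemma 4, with covering radius tending to $0$, gives
$$R(\hat Z_n,f_0)\le4\Big[\min_{Z\in\mathcal F_n}\mathbb E(Z(\mathbf X)-f_0(\mathbf X))^2+K^2\,\frac{18\log_2|\mathcal F_n|+72}n\Big].$$
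By \eqref{count}, $\log_2|\mathcal F_n|=O(n^{\frac d{2\beta+d}})$. Take $\eps=n^{\frac{-\beta}{2\beta+d}}$. For large $n$, the minimum is at most $\eps^2$ in the setting of Theorem \ref{main}, and at most $\eps^2+4K^2\,\mathbb P(\mathbf X\in\mathcal E\times[0,1]^{d-1})$ in the setting of Theorem \ref{relu}. This proves

\begin{corollary}
Let $\beta>0$. Suppose that $\sigma$ is as in Theorem \ref{main}, or that $\sigma$ is ReLU and the first coordinate of $\mathbf X$ has a bounded density. Then there is a constant $C$, independent of $n$, such that
$$\sup_{f_0\in\mathcal H^\beta_d(F,K)}R(\hat Z_n,f_0)\le Cn^{\frac{-2\beta}{2\beta+d}}.$$
\end{corollary}

This is the minimax rate (\cite{St}), without the logarithmic factors of \cite{B1} and \cite{B2}. The same rate is obtained in \cite{N} for ReLU networks with real weights, and in \cite{LSYZ} for $\beta\le1$ and specially designed activations. Here it is attained with the weights $0,\pm1$, for every smoothness and for all the activations above.

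\end{document}
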